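\documentclass[a4paper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PT}{\mathrm{PT}}
\newcommand{\GPT}{\mathrm{GPT}}
\newcommand{\HML}{\mathrm{HML}}
\newcommand{\CTLS}{\mathrm{CTL}^*}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\EXo}{\mathrm{EX}^{\circ}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\Tile}{\mathrm{Tile}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ra}{\Rightarrow}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\post}{post}
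\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\Large\bf The Complexity of Strong Preservation:\\
Every Degree of NP from a Single Modal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranzato and Tapparo generalized the Paige-Tarjan algorithm to a scheme that
computes the coarsest partition of a finite Kripke structure that strongly
preserves a given language. We determine which complexities this task can have
for a fixed language, up to polynomial-time Turing equivalence. For languages
generated by conjunction, negation and finitely many polynomial-time operators,
they are exactly the complexities of the problems in $\NP$. Each of them is
already attained by adding one operator to propositional logic. This operator can
be chosen to be a Hennessy-Milner formula of modal depth two, or a $\CTLS$
modality $\mathrm{E}\psi$ in which $\psi$ inspects a bounded prefix of the path.
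Depth one always gives polynomial time. Thus, unless $\PP=\NP$, there is no
dichotomy between polynomial and $\NP$-hard languages, and the polynomial ones
cannot be enumerated. We also show that it is undecidable whether an operator of
depth two characterizes bisimilarity on finite structures. Finally, for languages
generated by conjunction alone and finitely many Hennessy-Milner operators that
may mention atoms, the complexities are exactly those of the problems in $\EXP$.
\end{abstract}

\section{Introduction}

\paragraph*{Motivations.}
A specification language $\cL$ partitions the states of a Kripke structure
$(\Sigma,\to,\ell)$ according to the formulae they satisfy. This partition
$P_\cL$ is the coarsest one that \emph{strongly preserves} $\cL$, so it is the best
state space reduction that loses nothing about $\cL$. For Hennessy-Milner logic
($\HML$) and for $\CTLS$ it is bisimilarity \cite{bcg88,hm85}, which the
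Paige-Tarjan algorithm ($\PT$) computes in $O(|{\to}|\log|\Sigma|)$ time
\cite{pt87}. A weaker language permits a stronger reduction, and one would like
an efficient algorithm for each language of interest.

Ranzato and Tapparo \cite{rt08} addressed all languages at once. They derived by
abstract interpretation a generalized Paige-Tarjan algorithm, $\GPT$, whose
parameters include the operators of the language. Its instances for the next,
until and reachability operators run in $O(|{\to}||\Sigma|)$ time, each by an
argument specific to the operator. This raises three questions. What does
$P_\cL$ cost in general? Which languages admit a polynomial algorithm? For which
languages is $\PT$ itself enough?

\paragraph*{The GPT Algorithm.}
Let $\cL_F$ be generated from atoms by conjunction, negation and a finite set $F$
of operators, and let $P_F$ be its partition. A \emph{refiner} of a partition $P$
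is an operator $f\in F$ together with a tuple $\vec X$ of unions of blocks such that
$f(\vec X)$ is not a union of blocks. Starting from the partition $P_\ell$ given
by the labels, $\GPT$ computes $P_F$ as follows.
\begin{center}\small
$\begin{array}{|l|}
\hline
~P:=P_\ell;\\
~\textbf{while } P \text{ has a refiner } (f,\vec X) \textbf{ do}\\
~~~~~~\text{split every block of } P \text{ along } f(\vec X);~\\
~\textbf{output}\!:\ P;\\
\hline
\end{array}$
\end{center}
There are fewer than $|\Sigma|$ iterations, so the difficulty lies in finding a
refiner. This means colouring the blocks with a fixed number of colours, subject
to a fixed condition that is local when $f$ is an $\HML$ formula. The task
resembles constraint satisfaction, where every fixed finite template is
polynomial or $\NP$-complete and a decidable criterion separates the two cases
\cite{bul17,zhu20}. It is natural to hope for a similar classification of
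languages.

\paragraph*{Main Results.}
We determine the full range of complexities, and the answer rules out such a
classification unless $\PP=\NP$. Two problems are called \emph{equivalent} when
each reduces to the other by a polynomial-time Turing reduction.

\begin{itemize}
\item[(1)] For every $A\in\NP$ there is a single operator $f$ such that computing
$P_f$ is equivalent to $A$ (Theorem~\ref{main}). The operator mentions no atoms.
It can be chosen to be an $\HML$ formula of modal depth two. It can also be chosen
of the form $\mathrm{E}\psi$, where $\psi$ uses only the next-time connective,
nested to a depth that does not depend on $A$. Conversely, for any finite set $F$ of
polynomial-time operators, computing $P_F$ is equivalent to a problem in $\NP$,
and for depth one it is polynomial (Lemma~\ref{upper}).

\item[(2)] If $\PP\ne\NP$, some of these languages are neither polynomial nor
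$\NP$-hard, and the polynomial ones are not recursively enumerable
(Corollary~\ref{nodich}).

\item[(3)] It is undecidable whether, for a given operator $f$ of depth two,
$P_f$ is bisimilarity on all finite Kripke structures (Theorem~\ref{hm}). So
one cannot decide whether a language has a Hennessy-Milner theorem, that is,
whether $\PT$ computes its partition.

\item[(4)] Consider languages that are closed under conjunction but need not be
closed under negation, and whose finitely many $\HML$ operators may mention atoms.
Their complexities are exactly those of the problems in $\EXP$
(Theorem~\ref{exp}). With no complexity assumption, for each $k$ one of them has a
partition that is computable in polynomial time but not in time $O(n^k)$
(Corollary~\ref{hier}).
\end{itemize}

The delicate part of (1) is the upper bound. The partition must be computable
with an oracle for $A$ on \emph{every} Kripke structure, although the operator can
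be nested at will and applied to arguments for which it was not designed. We
control this by staying close to bisimilarity. Our languages always see the
transitions between different blocks. The only fact that they may fail to see is
whether a state has a successor in its own block. This bit is revealed exactly
when the quotient graph has a suitable colouring (Section~\ref{gates}). We then
design colouring conditions that are easy to decide unless the graph contains a
grid, and that simulate a machine for $A$ when it does (Sections~\ref{tests}
and~\ref{degrees}).

\section{Background}

\subsection{Notation and Preliminaries}

\paragraph{Kripke Structures and Partitions.}
A Kripke structure $\cK=(\Sigma,\to,\ell)$ has a finite set of states, a total
transition relation and a labeling of states by subsets of a nonempty set of atoms.
We write $\pre(X)$ for the set of states with a successor in $X$, and
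$P\preceq Q$ when the partition $P$ refines $Q$. A set \emph{cuts} a block if it
contains some but not all of its states.

\paragraph{Graphs.}
A \emph{graph} is a finite nonempty directed graph with a loop at every node. We
write its edges as $u\Ra v$, to keep them apart from transitions. The set of
successors of $u$, which contains $u$, is $\post(u)$. A \emph{walk} of length $d$
is a sequence $u_0\Ra\cdots\Ra u_d$, and $\dist(u,v)$ is the least length of a
walk from $u$ to $v$, or $\infty$ if there is none.

\subsection{Languages and Strong Preservation}

\paragraph{Operators.}
An operator assigns to each Kripke structure a function
$\wp(\Sigma)^k\to\wp(\Sigma)$. It is \emph{polynomial-time} if its value can be
computed in polynomial time from the structure and the arguments. Every fixed
formula of $\CTLS$ or of the $\mu$-calculus defines such an operator.

An \emph{$\HML$ operator} is a formula built from variables by Boolean
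connectives and $\EX$, which is interpreted as $\pre$. Its \emph{depth} is the
nesting depth of $\EX$. A \emph{path operator of length $d$} is a disjunction of
formulae
\[
b_0\wedge\EX(b_1\wedge\cdots\wedge\EX\, b_e),\qquad e\le d,
\]
where the $b_i$ are propositional. Since transitions are total, these are
the $\CTLS$ modalities $\mathrm{E}\psi$ in which $\psi$ is a Boolean combination
of formulae $\mathrm{X}^i x$ with $i\le d$. Until Section~\ref{noneg}, operators
contain no atoms.

Two operators $f_1,f_2$ can be replaced by the single operator
$(z\wedge f_1)\vee(\neg z\wedge f_2)$, with $z$ a new variable, without changing
the sets definable in the language. This preserves bounds on the depth, and also the
property of being a path operator of length $d$.

\paragraph{Stability.}
A partition is \emph{$F$-stable} if it has no refiner. The sets definable in
$\cL_F$ form the least Boolean algebra that contains the blocks of $P_\ell$ and is
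closed under $F$. Hence $P_F$ is the coarsest $F$-stable refinement of $P_\ell$.
Every run of $\GPT$ maintains $P_F\preceq P$ and ends with $P_F$
\cite[Section~4.4]{rt08}. We denote by $\SP(F)$ the problem of computing $P_F$
from $\cK$.

\begin{lemma}\label{upper}
Let $F$ be a finite set of operators.
\begin{itemize}
\item[{\rm (i)}] If they are polynomial-time, then $\SP(F)$ is equivalent to a
problem in $\NP$.
\item[{\rm (ii)}] If they are $\HML$ operators of depth at most one, then $\SP(F)$
is solvable in polynomial time.
\end{itemize}
\end{lemma}
\begin{proof}
(i) $\SP(F)$ is equivalent to deciding whether two given states lie in different
blocks of $P_F$. A certificate is a sequence of fewer than $|\Sigma|$ refiners
with which $\GPT$ separates them.

(ii) Let $f\in F$ have arity $k$. A tuple $\vec X$ of unions of blocks is a
colouring of the blocks with $2^k$ colours. Fix two states $s,t$ of a block $B$.
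Divide the other blocks into four groups, according to whether they contain a
successor of $s$ and whether they contain a successor of $t$. Whether $f(\vec X)$
separates $s$ from $t$ depends only on the colour of $B$ and on the set of colours
used in each group. So a constant number of colourings per pair of states suffices
to find a refiner, if there is one.
\end{proof}

\subsection{Tiling Systems}

We use a blank letter $\flat$ and a border letter $\#$. A \emph{rectangle} is a
pair $(w,h)$ with $w\in\{0,1,\flat\}^*$ and $h\ge0$ written in unary. Its
positions are the pairs $(i,j)$ with $0\le i\le|w|$ and $0\le j\le h$. Counting
from $0$, position $(i,j)$ carries the $i$-th letter of $w\#$ and the $j$-th letter
of $\flat^h\#$.

A \emph{tiling system} $\cT$ consists of a finite set of tiles, each carrying a
pair of letters, a subset of \emph{corner} tiles, and a horizontal and a vertical
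compatibility relation. A rectangle is \emph{tileable} if each position can be
given a tile with the same letters, so that $(0,0)$ has a corner tile and adjacent
tiles are compatible. $\Tile(\cT)$ is the set of tileable rectangles. The next
lemma is the usual encoding of computations by tilings (see e.g.\ \cite{veb97}),
with care taken over rectangles of the wrong size.

\begin{lemma}\label{tiling}\
\begin{itemize}
\item[{\rm (i)}] From a nondeterministic machine that accepts $A\subseteq\{0,1\}^*$
within a given polynomial time bound, one can compute $\cT$ such that
$\Tile(\cT)$ is equivalent to $A$.
\item[{\rm (ii)}] From a deterministic machine $\cM$ one can compute $\cT$ such
that all rectangles are tileable iff $\cM$ does not halt on the empty input.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\cN$ be a nondeterministic one-tape machine that works on the tape $w\#$,
senses its two ends, never leaves it and always has a move. Let $Q$ be a set of
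states of $\cN$. There is a tiling system for which $(w,h)$ is tileable iff some
computation on $w\#$ is in $Q$ after exactly $h$ steps. Row $j$ holds the $j$-th
configuration. A tile records whether it is in the first row and whether it is in
the first column; these flags spread from the corner. It also records a tape
symbol, the state and the chosen move if the head is there, and the move that
brings the head if it is about to arrive. Horizontal compatibility matches
departures with arrivals, no arrival comes from outside the tape, and vertical
compatibility performs the move. Tiles of the first row copy their letter to the
tape and have the head, in the initial state, exactly at the corner. A head in
the last row must have its state in $Q$.

(i) We may assume that the machine for $A$ has one tape, infinite to the right.
First $\cN$ checks deterministically, in polynomial time, that $w=\sigma\flat^k$
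with $\sigma\in\{0,1\}^*$ and $k$ at least the time bound for $\sigma$. If not, it
enters a rejecting sink. It then makes $|w|$ round trips over the tape, counting
them by marks. On each trip it simulates one step of the machine for $A$, unless
that machine has halted. Finally it enters an accepting or a rejecting sink,
according to the outcome. Let $Q$ contain only the accepting sink.

The head movements do not depend on the nondeterministic choices. So all
computations reach a sink after the same polynomial number $h(w)$ of steps, which
is found by running any one of them. Now $(w,h)$ is tileable iff $w$ has the
required form, $h\ge h(w)$ and $\sigma\in A$. This gives both reductions.

(ii) Let $\cN$ erase its tape and simulate $\cM$. It enters one sink if $\cM$
halts and another if $\cM$ runs out of space. Let $Q$ contain all states except the
first sink.
\end{proof}

\section{Gates}\label{gates}

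We abbreviate
\[
\Diamond x = x\vee\EX\,x,\qquad \Box x=\neg\Diamond\neg x .
\]
A \emph{$\Diamond$-formula} is built from variables by Boolean connectives and
$\Diamond$. In a graph, $\Diamond x$ holds at $u$ when $x$ holds somewhere in
$\post(u)$.

A partition $P$ is $\Diamond$-stable iff $\pre(C)$ does not cut $B$ for any two
\emph{different} blocks $B,C$. The coarsest $\Diamond$-stable refinement of $P$,
denoted by $\PT^{=}(P)$, is computed by $\PT$ on the reflexive closure of $\to$. The
\emph{quotient graph} $G_P$ has the blocks as nodes, with $B\Ra C$ iff $B=C$ or
$B\cap\pre(C)\ne\varnothing$. An induction on formulae gives the following fact.
\begin{itemize}
\item[$(*)$] If $P$ is $\Diamond$-stable and the variables denote unions of blocks,
then a $\Diamond$-formula holds at a state iff it holds at its block in $G_P$.
\end{itemize}
Call a block $B$ \emph{mixed} if $\pre(B)$ cuts $B$. A $\Diamond$-stable
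refinement of $P_\ell$ is a bisimulation iff it has no mixed block.

A \emph{gate} is an operator $\iota\vee\EX\,\pi$, where $\iota$ and $\pi$ are
$\Diamond$-formulae. A node $\rho$ of a graph is \emph{live} for this gate if, for
some valuation of the variables by sets of nodes, $\iota$ is false at $\rho$ and
$\rho$ is the unique node of $\post(\rho)$ at which $\pi$ is true. A node is live
for a set of gates if it is live for one of them.

\begin{example}\label{hubex}
Call $\rho$ a \emph{hub} if no edge leaves the set $\post(\rho)$. A node $\rho$ is live
for the gate $\Diamond z\vee\EX(y\wedge\Diamond\Diamond z)$ iff it is not a hub.
Indeed, $\neg\Diamond z\wedge\Diamond\Diamond z$ can be made true at $\rho$
exactly in that case, and $y$ can be taken to denote $\{\rho\}$. \qed
\end{example}

\begin{lemma}\label{gate}
Let $F$ consist of $\Diamond$ and finitely many gates.
\begin{itemize}
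\item[{\rm (i)}] A partition $P$ is $F$-stable iff it is $\Diamond$-stable and no
mixed block is live in $G_P$.
\item[{\rm (ii)}] $\SP(F)$ is solvable in polynomial time with an oracle that
decides whether a given node of a given graph is live.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $P$ be $\Diamond$-stable, and evaluate a gate on unions of blocks. By
$(*)$, the values $I$ of $\iota$ and $\Pi$ of $\pi$ are unions of blocks and can be
computed in $G_P$. A state $s$ of a block $B$ lies in $\pre(\Pi)$ iff some block of
$\post(B)\smallsetminus\{B\}$ lies in $\Pi$, or else $B\subseteq\Pi$ and
$s\in\pre(B)$. Hence $I\cup\pre(\Pi)$ cuts $B$ iff $B$ is mixed, $B$ is disjoint
from $I$, and $B$ is the unique block of $\post(B)$ that lies in $\Pi$. In that case
\begin{equation}\label{cut}
(I\cup\pre(\Pi))\cap B=\pre(B)\cap B .
\end{equation}

(ii) Consider the following algorithm.
\begin{center}\small
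$\begin{array}{|l|}
\hline
~P:=\PT^{=}(P_\ell);\\
~\textbf{while } \text{some mixed block } B \text{ is live in } G_P \textbf{ do}\\
~~~~~~\text{replace } B \text{ by } B\cap\pre(B) \text{ and } B\smallsetminus\pre(B);~\\
~~~~~~P:=\PT^{=}(P);\\
~\textbf{output}\!:\ P;\\
\hline
\end{array}$
\end{center}
It maintains $P_F\preceq P$. For the calls to $\PT^{=}$ this holds because $P_F$ is
$\Diamond$-stable. For the split of $B$ it follows from (\ref{cut}): the arguments
that witness liveness are unions of blocks of $P_F$, and hence so is the value of
the gate. After fewer than $|\Sigma|$ iterations $P$ is $F$-stable by (i), so
$P=P_F$.
\end{proof}

This algorithm never needs the refiner itself, because (\ref{cut}) tells in
advance how $B$ is split. That is why a decision oracle will suffice for an
arbitrary problem in $\NP$.

\section{Recognizing Tilings by Local Tests}\label{tests}

\subsection{Tests}

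A \emph{typed graph} is a graph with a map $\tau$ from its nodes to a fixed finite
set $\Theta$ of types. A \emph{test of length $d$} is a triple $(\Gamma,H,W)$ with
\[
H\subseteq(\Theta\times\Gamma)^2,\qquad W\subseteq(\Theta\times\Gamma)^{d+1}.
\]
Here $\Gamma$ is a finite set of colours, one of which is called \emph{void}, and $H$
contains every pair whose two colours are void. A colouring $c$ of the nodes is
\emph{legal} if $u\mapsto(\tau(u),c(u))$ maps every edge into $H$. A walk of
length $d$ \emph{satisfies} the test if, for some legal colouring, it is mapped into
$W$. A typed graph \emph{passes} the test if some walk satisfies it. The same
notions apply to untyped graphs, by taking a single type. Since all nodes have
loops, $H$ can also constrain single nodes.

\begin{lemma}\label{closure}
The properties of walks $u_0\Ra\cdots\Ra u_d$ that are defined by tests are closed
under conjunction and disjunction. They include $\dist(u_i,u_j)\ge k$ for all fixed
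$i,j,k$, and in particular $u_i\neq u_j$ and $u_i\not\Ra u_j$.
\end{lemma}
\begin{proof}
To combine two tests, use pairs of colours, require both components to be legal,
and combine the two conditions on the walk. In a disjunction, the unused
component can be void everywhere.

For the distance bound, use the colours $0,\dots,k$, with $0$ void. Require
$c(u)\le c(v)+1$ on every edge $u\Ra v$, and $c(u_j)=0$, $c(u_i)=k$ on the walk. Such a
colouring implies the bound. If the bound holds, $\min(k,\dist(\cdot,u_j))$ is
such a colouring.
\end{proof}

\subsection{Grids}

From now on, a type consists of a \emph{phase} in $\mathbb{Z}_3\times\mathbb{Z}_3$,
letters $\alpha\in\{0,1,\flat,\#\}$ and $\beta\in\{\flat,\#\}$, and a bit that tells
whether the node is an \emph{origin}. Thus $|\Theta|=144$.

An edge goes \emph{east} if it adds $(1,0)$ to the phase and preserves $\beta$. It
goes \emph{west} if it subtracts $(1,0)$ and preserves $\beta$. It goes
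\emph{north} or \emph{south} if it adds or subtracts $(0,1)$ and preserves
$\alpha$. Other edges have no direction. A typed graph is a \emph{grid} if the
following conditions hold.
\begin{itemize}
\item[(G1)] Every node has a successor in each of the four directions.
\item[(G2)] If $u_0\Ra u_1$ and $u_1\Ra u_2$ have opposite directions, then $u_0=u_2$.
\item[(G3)] If $u_0\Ra u_1$ goes west and $u_1\Ra u_2$ goes north, then some north
successor of $u_0$ is an east successor of $u_2$.
\item[(G4)] From every node one can reach a node with $\alpha=\#$ by east edges, a
node with $\beta=\#$ by north edges, and an origin by arbitrary edges.
\end{itemize}

Suppose that $v,v'$ are east successors of $u$ in a grid. By (G1) and (G2), there
is a west edge from $v$ to $u$, and then (G2) gives $v=v'$. The other directions
behave in the same way. So east and north edges define permutations $e$ and $n$
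of the nodes, and they commute by (G3).

Fix an origin $o$ and put $o_{i,j}=e^in^j(o)$. The letter $\alpha(o_{i,j})$ depends only on
$i$, and $\beta(o_{i,j})$ depends only on $j$. By (G4) there are least $g,h\ge0$ with
$\alpha(o_{g,0})=\#$ and $\beta(o_{0,h})=\#$. The \emph{rectangle of $o$} is
$(w,h)$, where $w=\alpha(o_{0,0})\cdots\alpha(o_{g-1,0})$. The nodes $o_{i,j}$ with
$0\le i\le g$ and $0\le j\le h$ are pairwise distinct. Indeed, from $o_{i,j}$ the first
border is $g-i$ steps to the east and $h-j$ steps to the north.

\begin{lemma}\label{grid}
From a tiling system $\cT$ one can compute a test $\cU_\cT$ of length two with the
following property. A typed graph passes $\cU_\cT$ iff it is not a grid, or it is
a grid in which the rectangle of some origin is tileable.
\end{lemma}
\begin{proof}
By Lemma~\ref{closure}, we may take the disjunction of several tests. We first give
tests for the failure of each condition. Their colours are sets of marks, and the
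empty set is void.

(G1) For each direction, no edge in that direction may leave a marked node, and
$u_0$ is marked.

(G2) The two edges of the walk have opposite directions, $u_0$ is marked and $u_2$
is not.

(G3) The walk goes west and then north, $u_0$ has mark $1$ and $u_2$ has mark $2$.
North edges from nodes with mark $1$ must end in nodes with mark $3$. East edges
from nodes with mark $2$ must end in nodes without mark $3$.

(G4) For each of the three requirements, $u_0$ is marked, the marked set is closed
under the edges in question, and it contains no node of the kind to be reached.

Each of these tests is passed exactly when the corresponding requirement fails.
For the last test, the colours are the tiles and a void colour. A node $u$ that has a tile
must carry the letters of that tile. If moreover $\alpha(u)\ne\#$, its east
successors must have horizontally compatible tiles. If $\beta(u)\ne\#$, its north
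successors must have vertically compatible tiles. The walk must start at an origin
that has a corner tile.

In a grid, such a colouring gives tiles to all the nodes $o_{i,j}$ of the rectangle
of that origin, by induction on $i+j$, and these tiles form a tiling. Conversely,
a tiling can be copied to these nodes because they are distinct. Leaving all other
nodes void gives a legal colouring.
\end{proof}

Every rectangle $(w,h)$ occurs in a grid $D(w,h)$ of polynomial size. Its nodes are
$\mathbb{Z}_{3(|w|+1)}\times\mathbb{Z}_{3(h+1)}$, and $(i,j)$ has edges to itself,
to $(i\pm1,j)$ and to $(i,j\pm1)$. The phase of $(i,j)$ is its residue modulo $3$.
Its letter $\alpha$ is the $i$-th letter of $w$ if $i<|w|$, and $\#$ otherwise. Its
letter $\beta$ is $\flat$ if $j<h$, and $\#$ otherwise. The only origin is
$(0,0)$. Therefore $D(w,h)$ passes $\cU_\cT$ iff $(w,h)$ is tileable.

\section{Realizing Every Degree of NP}\label{degrees}

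\subsection{Typed Graphs behind a Hub}

Quotient graphs have no types, and our operators have no atoms with which to name
types. We therefore read types off the distances to a hub. Put $q=145$ and identify
$\Theta$ with $\{2,\dots,q\}$. For a hub $\rho$ and $u\in\post(\rho)$, define
\[
\delta(u)=\min(q,\dist(u,\rho)),\qquad
\tau(u)=\max\bigl(\{2\}\cup\{\delta(v)\mid u\Ra v\}\bigr).
\]
The \emph{cells} of $\rho$ are the nodes $u\in\post(\rho)$ with $\delta(u)=1$. If there
are any, they induce a subgraph that is typed by $\tau$. We denote it by $D_\rho$.

Every typed graph $D$ arises in this way. Let $G(D)$ extend $D$ by new nodes
$\rho,a_2,\dots,a_q$ and the following edges, besides loops:
\begin{itemize}
\item[--] $\rho\Ra u$ for every node $u$;
\item[--] $a_{i+1}\Ra a_i$ for $2\le i<q$;
\item[--] $a_2\Ra u$, $u\Ra\rho$ and $u\Ra a_{\tau(u)}$ for every node $u$ of $D$.
\end{itemize}
Then $\rho$ is a hub, $\dist(a_i,\rho)=i$ and $D_\rho=D$.

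We turn $G(D(w,h))$ into a Kripke structure $\cK(w,h)$ by replacing $\rho$ with two
states $s$ and $t$. Edges between the other nodes, including loops, become transitions.
Each cell has a transition to $t$. Both $s$ and $t$ have transitions to all states outside
$\{s,t\}$, and $s$ also has one to itself. There is one atom $p$, which
holds exactly at $s$ and $t$. These two states are not bisimilar, since only $s$
satisfies $\EX\,p$.

\begin{lemma}\label{twins}
Let $F$ consist of $\Diamond$ and finitely many gates. In $\cK(w,h)$, the partition
$P_F$ separates $s$ from $t$ iff $\rho$ is live in $G(D(w,h))$.
\end{lemma}
\begin{proof}
Let $P$ consist of $\{s,t\}$ and singletons. It is $\Diamond$-stable, its only mixed
block is $\{s,t\}$, and $G_P=G(D(w,h))$ with $\rho=\{s,t\}$.

We show that each node of $G_P$ is defined by a $\Diamond$-formula in $p$. The formula
$\Diamond^ip\wedge\neg\Diamond^{i-1}p$ defines the set of cells for $i=1$, and the
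node $a_i$ for $2\le i\le q$. The cells of type $i$ are those with an edge to $a_i$,
so they form a definable set. The origin is the only cell of its type. If a cell $u$
is definable, then so is each of its four neighbours, since it is the only cell of its
type with an edge to $u$. This reaches all cells.

By $(*)$ we obtain $P_F\preceq P\preceq P_\ell$. Hence $s$ and $t$ stay together iff $P$ is
$F$-stable, and Lemma~\ref{gate}~(i) applies.
\end{proof}

\subsection{Operators of Depth Two}

\begin{lemma}\label{depthtwo}
From a test $\cU=(\Gamma,H,W)$ of length two one can compute a gate of depth two
with the following property. A node $\rho$ is live iff it is not a hub, or it is a hub
without cells, or it is a hub such that $D_\rho$ passes $\cU$.
\end{lemma}
\begin{proof}
Take enough variables $\vec x$ so that their truth values at a node $u$ encode, through a
fixed surjection, a triple
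$(\delta'(u),\tau'(u),c(u))\in\{0,\dots,q\}\times\Theta\times\Gamma$. For
$k\in\Theta\times\Gamma$, let $[k]$ be a propositional formula stating that
$\delta'=1$ and $(\tau',c)=k$. Let $y,z$ be two more variables. Consider these
conditions on a node $u$:
\begin{itemize}
\item[(a)] $\delta'(u)=0$ if $y$ holds at $u$, and otherwise
$\delta'(u)=\min(q,1+\min\{\delta'(v)\mid u\Ra v\})$;
\item[(b)] $\tau'(u)=\max(\{2\}\cup\{\delta'(v)\mid u\Ra v\})$;
\item[(c)] if $u$ satisfies $[k]$ and some successor satisfies $[k']$, then $(k,k')\in H$.
\end{itemize}
They involve only the values at $u$ and the set of triples that occur in $\post(u)$.
So their conjunction is a $\Diamond$-formula $\psi$ of depth one. Define
\begin{align*}
\varphi_1&=\Diamond\Diamond z\wedge\neg\Diamond z,\\
\varphi_2&=\Box(y\vee\neg\Diamond y),\\
\varphi_3&=\Box\psi\wedge\bigvee_{(k_0,k_1,k_2)\in W}
 \Bigl(\Diamond([k_0]\wedge\Diamond z)\wedge
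 \Box\bigl(\neg z\vee([k_1]\wedge\Diamond[k_2])\bigr)\Bigr).
\end{align*}
The gate is $\neg(\varphi_1\vee\varphi_2\vee\varphi_3)\vee\EX\,y$. Thus $\rho$ is live
iff some $\varphi_i$ can be made true at $\rho$ while $y$ holds at $\rho$ and nowhere else in
$\post(\rho)$.

The formula $\varphi_1$ can be made true iff $\rho$ is not a hub. Assume now that
$\rho$ is a hub, so that only the nodes in $\post(\rho)$ matter. Then $\varphi_2$
says that there are no cells. The function $\delta$ satisfies (a). It is the only
solution, since induction on $i<q$ shows that (a) forces $\delta'(u)\le i$ to be
equivalent to $\dist(u,\rho)\le i$. Hence $\Box\psi$ says that $\delta'=\delta$, that
$\tau'=\tau$ and that $c$ is legal on the cells.

The disjunction in $\varphi_3$ implies that some walk $u_0\Ra u_1\Ra u_2$ of cells
is mapped into $W$. Conversely, given such a walk, it holds when $z$ denotes
$\{u_1\}$. So $\varphi_3$ can be made true iff there are cells and $D_\rho$ passes $\cU$.
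\end{proof}

\subsection{Path Operators}

Conditions (a) and (b) require every node to have a successor of a certain kind,
which the negation of a path operator cannot express. We use the walk itself to
exhibit the nodes $a_i$, and add a second test that disposes of the graphs where
this does not determine the types.

Let $\rho$ be a hub. We consider walks of length $q+2$, written as
\begin{equation}\label{walk}
\rho\Ra v_q\Ra v_{q-1}\Ra\cdots\Ra v_2\Ra u_0\Ra u_1\Ra u_2 .
\end{equation}
Such a walk is \emph{stray} if the following three conditions hold.
\begin{itemize}
\item[(S1)] The $v_i$ are pairwise distinct and $\dist(v_q,\rho)\ge q$.
\item[(S2)] $u_2\notin\{\rho,v_2,\dots,v_q\}$.
\item[(S3)] $v_2\not\Ra u_2$, or $u_2\not\Ra\rho$, or $u_2$ has no edge to any $v_i$.
\end{itemize}
The hub $\rho$ is \emph{regular} if it has a cell and the following conditions hold.
For each $i\in\Theta$ there is exactly one node $a_i\in\post(\rho)$ with
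$\delta(a_i)=i$. These nodes form a walk $a_q\Ra\cdots\Ra a_2$. Every cell is a
successor of $a_2$ and has an edge to exactly one $a_i$.

Since $q$ is a constant, both regularity and the existence of a stray walk are
decidable in polynomial time. The hub of $G(D)$ is regular and has no stray walk.
Indeed, there (S1) forces $v_q=a_q$ and then $v_i=a_i$ for all $i$. So (S2) makes
$u_2$ a cell, and (S3) fails.

\begin{lemma}\label{path}
From a test $\cU=(\Gamma,H,W)$ of length two one can compute two gates that are path
operators of length $q+3$ and have the following property. A node $\rho$ is live iff it
is not a hub, or it is a hub with a stray walk, or it is a regular hub such that
$D_\rho$ passes $\cU$.
\end{lemma}
\begin{proof}
The first gate is that of Example~\ref{hubex}. It remains to treat a hub $\rho$, and
we may discard the nodes outside $\post(\rho)$.

\smallskip\noindent
\emph{Two tests.} By Lemma~\ref{closure}, an untyped test $\cU_1$ defines the stray
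walks. A second untyped test $\cU_2$ has colours
$(\delta',\tau',c)\in\{0,\dots,q\}\times\Theta\times\Gamma$, where some colour with
$\delta'=0$ is void. On each edge $u\Ra v$ it requires that:
\begin{itemize}
\item[(a)] $\delta'(u)\le\delta'(v)+1$;
\item[(b)] if $\delta'(u)=1$ and $\delta'(v)\ge2$, then $\tau'(u)=\delta'(v)$;
\item[(c)] if $\delta'(u)=\delta'(v)=1$, then $(\tau',c)$ maps the edge into $H$.
\end{itemize}
On the walk (\ref{walk}) it requires that $\delta'(\rho)=0$, that $\delta'(v_i)=i$ and
$\delta'(u_j)=1$ for all $i,j$, and that $(\tau',c)$ maps $(u_0,u_1,u_2)$ into $W$.

Suppose that $\rho$ is regular and $D_\rho$ passes $\cU$. Then some walk from $\rho$ satisfies
$\cU_2$: take $v_i=a_i$, $\delta'=\delta$ and $\tau'=\tau$, and extend the legal colouring
of $D_\rho$ arbitrarily.

Conversely, suppose that a walk (\ref{walk}) satisfies $\cU_2$ and that $\rho$ has no
stray walk. By (a), $\delta'\le\dist(\cdot,\rho)$. As $\delta'(v_i)=i$, condition (S1) holds. Put
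$V=\post(\rho)\smallsetminus\{\rho,v_2,\dots,v_q\}$. We have $u_0\in V$ because
$\delta'(u_0)=1$. The walk that ends with $u_0\Ra u_0\Ra u_0$ is not stray, so
$u_0\Ra\rho$. For any $u\in V$, the walk that ends with $u_0\Ra\rho\Ra u$ is not stray
either. Hence $v_2\Ra u\Ra\rho$, and $u\Ra v_i$ for some $i$.

Now (a) gives $\delta'(u)=1=\delta(u)$. Then (b) gives $\tau'(u)=i$, so this $i$ is unique.
The walk through $u_0$ shows that $\dist(v_i,\rho)\le i$, and hence $\delta(v_i)=i$
for all $i$. Therefore $\rho$ is regular, $V$ is its set of cells, and $\tau'=\tau$ on $V$.
By (c) and the condition on the walk, $D_\rho$ passes $\cU$.

\smallskip\noindent
\emph{The second gate.} Let $(\Gamma',H',W')$ be the disjunction of $\cU_1$ and
$\cU_2$, which has length $d=q+2$. Encode its colours by the truth values of some
variables, and let the propositional formula $[\gamma]$ state that the colour is
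$\gamma$. With a new variable $y$, put
\begin{align*}
\iota&=\bigvee_{(\gamma,\gamma')\notin H'}\Diamond([\gamma]\wedge\Diamond[\gamma']),\\
\pi&=y\wedge\bigvee_{(\gamma_0,\dots,\gamma_d)\in W'}
[\gamma_0]\wedge\Diamond([\gamma_1]\wedge\cdots\wedge\Diamond[\gamma_d]).
\end{align*}
At a hub, $\iota$ is false iff the colouring is legal on $\post(\rho)$. As $y$ may denote
$\{\rho\}$, the hub is live for $\iota\vee\EX\,\pi$ iff some walk from $\rho$
satisfies $\cU_1$ or $\cU_2$. This is the required condition.

Finally, expand each $\Diamond$ and distribute $\wedge$ and $\EX$ over disjunctions.
Both gates become path operators of length $d+1=q+3$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{main}
Let $A\in\NP$. There are an $\HML$ operator $f$ of depth two and a path operator
$f'$ of length $148$, both without atoms, such that $\SP(f)$ and $\SP(f')$ are
equivalent to $A$. They can be computed from a machine for $A$ and its polynomial
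time bound. The reductions from $A$ use Kripke structures with a single atom.
\end{theorem}
\begin{proof}
Take $\cT$ from Lemma~\ref{tiling}~(i) and $\cU_\cT$ from Lemma~\ref{grid}. Let $F$
consist of $\Diamond$ and the gates that either Lemma~\ref{depthtwo} or
Lemma~\ref{path} gives for $\cU_\cT$. Merging $F$ into one operator gives $f$ or
$f'$, respectively.

In both cases, deciding liveness takes polynomial time apart from deciding whether
one typed graph passes $\cU_\cT$. For the latter, check (G1)--(G4) and, if they hold,
ask for each origin whether its rectangle is tileable. By Lemma~\ref{gate}~(ii),
$\SP(F)$ reduces to $\Tile(\cT)$.

In both cases, the hub of $G(D(w,h))$ is live iff $D(w,h)$ passes $\cU_\cT$, that
is, iff $(w,h)$ is tileable. By Lemma~\ref{twins}, this holds iff $P_F$ separates $s$
from $t$ in $\cK(w,h)$. So $\Tile(\cT)$ reduces to $\SP(F)$.
\end{proof}

With Lemma~\ref{upper}~(i), this shows that any finite set of polynomial-time
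operators has the same complexity as a single operator of depth two. By
Lemma~\ref{upper}~(ii), depth one does not suffice unless $\PP=\NP$. Note also that
our partitions lie between bisimilarity for $\to$ and bisimilarity for the
reflexive closure of $\to$, both of which are computed by $\PT$.

\section{Applications}

\subsection{No Complexity Classification}

Theorem~\ref{main} provides, for instance, a language whose partition is exactly as
hard as graph isomorphism, and another whose partition is exactly as hard as factoring.

\begin{corollary}\label{nodich}
Assume $\PP\ne\NP$. The following statements hold for $\HML$ operators of depth two, and
also for path operators of length $148$.
\begin{itemize}
\item[{\rm (i)}] For some $f$, the problem $\SP(f)$ is neither polynomial nor
$\NP$-hard.
\item[{\rm (ii)}] Neither the set of those $f$ for which $\SP(f)$ is polynomial nor its
complement is recursively enumerable.
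\end{itemize}
\end{corollary}
\begin{proof}
(i) By Ladner's theorem \cite{lad75}, some $A\in\NP\smallsetminus\PP$ is not $\NP$-hard
under polynomial-time Turing reductions. Apply Theorem~\ref{main}.

(ii) Given a machine $\cM$, let $A_\cM$ be the set of satisfiable formulae $\sigma$
such that $\cM$ halts on the empty input within $|\sigma|$ steps. Let $B_\cM$ be the set
of all other satisfiable formulae. Then $A_\cM\in\PP$ iff $\cM$ does not halt, and
$B_\cM\in\PP$ iff $\cM$ halts. The construction in Theorem~\ref{main} is effective, so
non-halting reduces to each of the two sets of operators.
\end{proof}

Thus, if $\PP\ne\NP$, every decidable sufficient condition for a polynomial
algorithm misses some language that has one.

\subsection{The Hennessy-Milner Property}

An operator $f$ has the \emph{Hennessy-Milner property} if $P_f$ is bisimilarity on
every finite Kripke structure. The next result needs no complexity assumption.

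\begin{theorem}\label{hm}
The following problems are $\Pi^0_1$-complete, and hence undecidable.
\begin{itemize}
\item[{\rm (i)}] Does a given $\HML$ operator of depth two have the Hennessy-Milner
property?
\item[{\rm (ii)}] Do two given path operators of length $148$ induce the same partition on
every finite Kripke structure?
\end{itemize}
\end{theorem}
\begin{proof}
A negative answer is witnessed by a finite structure, so both problems are in
$\Pi^0_1$. Given a machine $\cM$, take $\cT$ from Lemma~\ref{tiling}~(ii).

(i) Let $F$ consist of $\Diamond$ and the gate of Lemma~\ref{depthtwo} for $\cU_\cT$.
Suppose that $\cM$ does not halt. Then all rectangles are tileable. Every grid has an
origin by (G4), so every typed graph passes $\cU_\cT$, and every node of every graph is
live. By Lemma~\ref{gate}~(i), $P_F$ is $\Diamond$-stable and has no mixed block, so it is a
bisimulation. Since $\HML$ formulae do not separate bisimilar states, $P_F$ is
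bisimilarity.

If $\cM$ halts, some rectangle $(w,h)$ is not tileable. By Lemma~\ref{twins}, $P_F$ then
identifies the non-bisimilar states $s,t$ of $\cK(w,h)$.

(ii) Let $\cT_0$ be a fixed tiling system for which all rectangles are tileable. Let $F$
and $F_0$ consist of $\Diamond$ and the gates of Lemma~\ref{path} for $\cU_\cT$ and
$\cU_{\cT_0}$, respectively. If $\cM$ does not halt, all typed graphs pass both tests, so $F$ and
$F_0$ have the same live nodes. Then $P_F=P_{F_0}$ by Lemma~\ref{gate}~(i). If $\cM$ halts,
the two partitions differ on some $\cK(w,h)$.
\end{proof}

\section{Languages without Negation}\label{noneg}

The framework of \cite{rt08} also covers languages that are only closed under
conjunction. In this section we fix a finite set of atoms and a finite set $F$ of
$\HML$ operators, which may now \emph{mention these atoms}. The language is
\[
\varphi::=\mathit{true}\mid p\mid\varphi_1\wedge\varphi_2\mid f(\varphi_1,\dots,\varphi_k)
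\qquad(f\in F).
\]
Negation may occur inside the operators, but is not a connective of the language.
Let $\SP^\wedge(F)$ be the problem of computing its partition. There are at most
$2^{|\Sigma|}$ definable sets, and they can be generated in exponential time. So
$\SP^\wedge(F)$ is equivalent to a problem in $\EXP$. Again there is no other
restriction.

\begin{theorem}\label{exp}
For every $A\in\EXP$ there are a finite set of atoms and a finite set $F$ of $\HML$
operators over them such that $\SP^\wedge(F)$ is equivalent to $A$.
\end{theorem}
\begin{proof}
\emph{The machine.} By \cite{cks81}, an alternating machine accepts $A$ within a
polynomial space bound $S(n)\ge1$. We convert it to an alternating machine $\cM$ on a
circular tape that initially holds $w\#$, with $w\in\{0,1,\flat\}^+$ and the head on
$\#$. It accepts iff $w=\sigma\flat^k$ with $\sigma\in A$ and $k\ge S(|\sigma|)$. We may
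assume that it blanks $w$ and returns to $\#$ before accepting, so that each tape length has one
\emph{final} configuration. We may also assume that a universal state has exactly two
moves, which change only the state.

Write configurations as circular words over $\Delta=\{1,\dots,m-1\}$, with $m\ge3$. The
configurations from which $\cM$ accepts are generated from the final one by finitely many
partial binary operations. An operation either undoes a given existential move in its first
argument, or recovers a configuration with a given universal state from its two successors. Each
operation is \emph{local}: symbol $j$ of the result is a fixed partial function of symbols
$j-1,j,j+1$ of the arguments, and the result is defined iff all its symbols are.

\smallskip\noindent
\emph{Tapes.} There is an atom $r$, and the states that satisfy it are called
\emph{roots}. There is one atom for each \emph{position} $1,\dots,m-1$, and there are four
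atoms $p_0,p_1,p_\flat,p_\#$ for position $0$. Put $\EXo x=\EX(\neg r\wedge x)$. Delete the
roots from the Kripke structure and take the quotient by bisimilarity; its nodes are called
\emph{classes}. The \emph{view} of a root is the set $U$ of classes of its non-root
successors. It is a \emph{tape} if the following conditions hold.
\begin{itemize}
\item[(T1)] No transition of the quotient leaves $U$.
\item[(T2)] Each class in $U$ has exactly one atom. If its position is $i$, then the positions of
its successors are exactly $i+1$ (\emph{right}) and $i-1$ (\emph{left}), modulo $m$.
\item[(T3)] Two consecutive steps in opposite directions return to their starting point.
\item[(T4)] At most one class in $U$ satisfies $p_\#$.
\item[(T5)] Some class in $U$ satisfies $p_\#$ and leads in $m$ right steps to a class that does not.
\end{itemize}
As for grids, moving right is then a permutation. So $U$ is a union of cycles, divided into
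\emph{squares} of $m$ classes. Each square carries the letter given by its atom in position $0$.
One cycle spells a word $w\#$ with $w$ nonempty, and the others have no $\#$.

A \emph{word} on $U$ assigns a symbol $i\in\Delta$ to each square. Its \emph{code} is the
subset of $U$ that contains positions $0$ and $i$ of that square. Distinct codes are
incomparable, and $U$ is not a code. The \emph{initial} word copies the letters of the squares,
and the \emph{final} word blanks all letters except $\#$. Both have the head on $\#$, in the initial
or final state. The local operations change nothing away from the head. Hence the initial
word is generated from the final one iff $\cM$ accepts $w\#$ and all other cycles are blank.

\smallskip\noindent
\emph{The operators.} All operators use only the modality $\EXo$. They are of three kinds.
\begin{itemize}
\item[(1)] $\lambda\wedge x$, $\lambda\wedge\EXo x$ and $\lambda\wedge\neg\EXo x$, for each
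conjunction $\lambda$ of literals that describes the label of a non-root state.
\item[(2)] An operator whose value on a tape is the code of the final word, and a binary operator
for each local operation. On a tape, the latter puts in a square the code of the resulting symbol,
provided that the three relevant squares of both arguments code symbols and the result is defined
there. Otherwise it leaves the square empty. Such formulae exist because a class knows its position
and can address the classes at any bounded offset. We conjoin them with $\neg r$.
\item[(3)] $r\wedge\chi(x)\wedge\EXo y$ and $r\wedge\chi(x)\wedge\neg\EXo y$.
\end{itemize}
Here $\chi(x)$ is a disjunction. The disjunct $\EXo\EXo x\wedge\neg\EXo x$ detects a failure of
(T1). Formulae without variables detect failures of (T2) and (T5). For (T3), a disjunct says that two
opposite steps lead from a class of the view that is in $x$ to a class that is not. For (T4) we use
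$\EXo(p_\#\wedge x)\wedge\EXo(p_\#\wedge\neg x)$. The last disjunct says that $x$ agrees
throughout the view with the code of the initial word, which is determined by the atoms.

Call a root \emph{active} if it satisfies $\chi(X)$ for some definable set $X$.

\smallskip\noindent
\emph{The partition.} By induction on formulae, the non-root states of a definable set form a
union of classes. Conversely, the operators (1) define every class of $k$-step bisimilarity, by
induction on $k$, and hence every class. So the blocks of non-root states are the classes.

Two roots with the same label are equivalent iff they have the same view or neither is active.
Indeed, only the operators (3) can separate them, and their value at a root depends only on its
view and is false if the root is not active. If one root is active and the views differ, let $x$ be a
witness of activity and let $y$ be a class in exactly one view. Then one of the operators (3) separates
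the two roots. It therefore suffices to determine the active roots.

A root whose view is not a tape is active, since every class is definable. If its view $U$ is a
tape, it is active iff the code of the initial word equals $X\cap U$ for some definable $X$. We claim
that, for every definable $X$, the set $X\cap U$ is either $U$, a proper subset of a code, or the code of a
word generated from the final one.

The claim holds for $\mathit{true}$. It holds for atoms and for values of (1) and (3), which meet each
square at most once. It is preserved by intersection. A value of a binary operator in (2) is contained in
a code. It equals a code only if both arguments are codes and the local operation is defined on them, in
which case it codes the result. This proves the claim. Conversely, (2) produces the code of every generated
word. So the root is active iff the initial word is generated, which is decided with at most one query to
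$A$. Thus $\SP^\wedge(F)$ reduces to $A$.

\smallskip\noindent
\emph{The reduction from $A$.} Given $\sigma$, build a cycle of squares that spells
$\sigma\flat^{S(|\sigma|)}\#$ and another that spells the rejected word $\flat0\#$. For each cycle, add a
root with transitions to all its states, and give both roots the label $\{r\}$. Within a cycle no two
states are bisimilar, since they need different numbers of right steps to reach $p_\#$. So both views are
tapes. The second root is not active, and the first is active iff $\sigma\in A$. Hence the roots are
separated iff $\sigma\in A$.
\end{proof}

\begin{corollary}\label{hier}
For some $F$, the problem $\SP^\wedge(F)$ is $\EXP$-hard. For every $k\ge1$ there is $F$ such that
$\SP^\wedge(F)$ is solvable in polynomial time, but not by a deterministic Turing machine in time
$O(n^k)$ on inputs of length $n$.
\end{corollary}
\begin{proof}
For the first statement, let $A$ be $\EXP$-complete. For the second, the time hierarchy theorem gives
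$A\in\PP$ that is not decidable in time $O(n^{k+1})$. Since $\PP$ is alternating logarithmic space
\cite{cks81}, we may take $S(n)=n+1$. The structure built from $\sigma$ then has $O(|\sigma|)$ states and
transitions. Its description has length $O(|\sigma|\log|\sigma|)$ and can be written in quadratic time. An
$O(n^k)$ algorithm would therefore decide $A$ in time $O(n^{k+1})$.
\end{proof}

\section{Related Work}

Our starting point is the $\GPT$ scheme of Ranzato and Tapparo \cite{rt08}, from which we take the
framework and the correctness of refinement. Later work made particular instances faster; for example, Groote et
al.\ \cite{gjkw17} compute stuttering equivalence in $O(|{\to}|\log|\Sigma|)$ time. Wi{\ss}mann et al.\
\cite{wdms20} generalize the efficient form of $\PT$ in another direction, by varying the type of the system.

Lower bounds are known for individual equivalences and for ranges of them. Kanellakis and Smolka
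\cite{ks90} prove PSPACE-completeness for failure equivalence and for the finite approximants of
observational equivalence. Chatterjee and Doyen \cite{cd16} show that the equivalence of a next-free logic
with synchronization operators is $\NP$-hard to decide. Sawa and Jan\v{c}ar \cite{sj05} show that every relation
between bisimilarity and the trace preorder is $\PP$-hard. So the existence of hard logical equivalences is not
new. We know of no earlier determination of all the complexities that finitely generated languages can have.

Theorem~\ref{main} is closest in form to the results of Feder and Vardi \cite{fv98}, who show that certain
syntactic subclasses of SNP contain a problem equivalent to each problem in $\NP$. From them comes the plan
of encoding an oblivious machine while keeping ill-formed inputs easy. Liveness is a variant of the
satisfiability of a modal formula in a given frame. The second-order strength of frame validity goes back
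to Thomason \cite{tho75}, and van Benthem, ten Cate and Yang \cite{bcy26} show that validity of the McKinsey
axiom in a given finite frame is coNP-complete. A hub that sees all nodes and is seen by the cells is a
form of the spy point of Blackburn and Seligman \cite{bs95}. The step specific to our setting is
Lemma~\ref{gate}, which reduces the equivalence of a whole language to one such colouring problem.

Fragments of modal logic generated by arbitrary connectives were studied by Kuznetsov and Ra\c{t}\u{a};
see the survey of Bezhanishvili et al.\ \cite{bcgm26}. The decision problems in that line of work concern which
formulae a fragment can express, whereas Theorem~\ref{hm} concerns which states it can distinguish.
Finally, generating the accepting configurations of an alternating machine by fixed operations, as in
Theorem~\ref{exp}, is a known route to $\EXP$-hardness; compare Kozik \cite{koz08}. What we add is a matching upper bound
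on all structures, for every problem in the class.

\section{Conclusion and Future Work}

Computing the coarsest strongly preserving partition can have the complexity of any problem in $\NP$, already for
propositional logic with one operator of depth two or one path operator. Without negation, and with atoms in the
operators, it can have the complexity of any problem in $\EXP$. Unless $\PP=\NP$, a dichotomy for the languages
to which $\GPT$ applies must therefore restrict the operators further.

Several such restrictions remain to be explored. We have not tried to lower the length $148$, and we do not know
whether path operators of length two admit a dichotomy. Our operators use $\EX$, so the results do not cover
languages that are invariant under stuttering. We also do not know whether the Hennessy-Milner property is decidable
for path operators.

\begin{thebibliography}{99}

\bibitem{bcy26}
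J.~van Benthem, B.~ten Cate and X.~Yang.
When do modal definability and preservation theorems transfer to the finite?
arXiv:2603.12171, 2026.

\bibitem{bcgm26}
N.~Bezhanishvili, B.~ten Cate, A.~Ganguly and A.~Meier.
Modal fragments. arXiv:2603.05055, 2026.

\bibitem{bs95}
P.~Blackburn and J.~Seligman.
Hybrid languages. \emph{J.\ Logic Lang.\ Inform.}, 4(3):251--272, 1995.

\bibitem{bcg88}
M.C.~Browne, E.M.~Clarke and O.~Grumberg.
Characterizing finite Kripke structures in propositional temporal logic.
\emph{Theor.\ Comput.\ Sci.}, 59:115--131, 1988.

\bibitem{bul17}
A.A.~Bulatov.
A dichotomy theorem for nonuniform CSPs. In \emph{Proc.\ 58th FOCS}, 319--330, 2017.

\bibitem{cks81}
A.K.~Chandra, D.C.~Kozen and L.J.~Stockmeyer.
Alternation. \emph{J.\ ACM}, 28(1):114--133, 1981.

\bibitem{cd16}
K.~Chatterjee and L.~Doyen.
Computation tree logic for synchronization properties.
In \emph{Proc.\ 43rd ICALP}, 2016. arXiv:1604.06384.

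\bibitem{veb97}
P.~van Emde Boas.
The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory},
331--363, Marcel Dekker, 1997.

\bibitem{fv98}
T.~Feder and M.Y.~Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction:
a study through Datalog and group theory.
\emph{SIAM J.\ Comput.}, 28(1):57--104, 1998.

\bibitem{gjkw17}
J.F.~Groote, D.N.~Jansen, J.J.A.~Keiren and A.J.~Wijs.
An $O(m\log n)$ algorithm for computing stuttering equivalence and branching
bisimulation. \emph{ACM Trans.\ Comput.\ Log.}, 18(2), 2017.

\bibitem{hm85}
M.~Hennessy and R.~Milner.
Algebraic laws for nondeterminism and concurrency.
\emph{J.\ ACM}, 32(1):137--161, 1985.

\bibitem{ks90}
P.C.~Kanellakis and S.A.~Smolka.
CCS expressions, finite state processes, and three problems of equivalence.
\emph{Inform.\ Comput.}, 86(1):43--68, 1990.

\bibitem{koz08}
M.~Kozik.
A finite set of functions with an EXPTIME-complete composition problem.
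\emph{Theor.\ Comput.\ Sci.}, 407:330--341, 2008.

\bibitem{lad75}
R.E.~Ladner.
On the structure of polynomial time reducibility.
\emph{J.\ ACM}, 22(1):155--171, 1975.

\bibitem{pt87}
R.~Paige and R.E.~Tarjan.
Three partition refinement algorithms.
\emph{SIAM J.\ Comput.}, 16(6):973--989, 1987.

\bibitem{rt08}
F.~Ranzato and F.~Tapparo.
Generalizing the Paige-Tarjan algorithm by abstract interpretation.
\emph{Inform.\ Comput.}, 206(5):620--651, 2008. arXiv:cs/0612120.

\bibitem{sj05}
Z.~Sawa and P.~Jan\v{c}ar.
Behavioural equivalences on finite-state systems are PTIME-hard.
\emph{Computing and Informatics}, 24(5):513--528, 2005.

\bibitem{tho75}
S.K.~Thomason.
Reduction of second-order logic to modal logic.
\emph{Z.\ Math.\ Logik Grundlag.\ Math.}, 21:107--114, 1975.

\bibitem{wdms20}
T.~Wi{\ss}mann, U.~Dorsch, S.~Milius and L.~Schr\"oder.
Efficient and modular coalgebraic partition refinement.
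\emph{Log.\ Methods Comput.\ Sci.}, 16(1), 2020.

\bibitem{zhu20}
D.~Zhuk.
A proof of the CSP dichotomy conjecture. \emph{J.\ ACM}, 67(5), 2020.

\end{thebibliography}
\end{document}
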